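\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ptar}{p^{(\mathrm{tar})}}
\newcommand{\qd}{\mathrm{quad}}
\newcommand{\cvx}{\mathrm{cvx}}
\newcommand{\ctr}{\mathrm{ctr}}
\newcommand{\rin}{r_{\mathrm{in}}}
\newcommand{\rout}{r_{\mathrm{out}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\len}{length}
\DeclareMathOperator{\re}{Re}

\title{Braided Navigation by Guided Diffusion:\\ Topological Limits of Convex Path-Integral Guidance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far Guided Harmonic Path-Integral Diffusion (GH--PID) can be improved while its guiding potential stays convex. The test is a planar task in which the $n$ modes of the target travel along disjoint space--time lanes that form a given braid $b$. The entrances lie in a row with spacing $1$ and the exits in a row with spacing $\rho$. Let $\Lambda(b)$ be the integer that measures how much $b$ stretches a taut string. If $\rho<\Lambda(b)$ and the entrances and exits are narrow enough, we prove that every convex potential fails with probability at least the smallest exit mass. The same holds for every unit-noise diffusion whose noising flow is contractive.

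We then determine how sharp this bound is when the lane shapes, the entrance time and the width of the target components are free. (i) Case A: for contractive samplers the threshold is exactly $\Lambda(b)$ for every braid, so its growth rate under repetition is the topological entropy $h(b)$. (ii) Case B: convex potentials have the same threshold for all three-strand braids and all alternating braids. For a pigtail with $m$ crossings it is the Fibonacci number $F_{m+2}$. (iii) Case C: convex potentials need strictly more than $\Lambda(b)$ for some four-strand braid, but they realize every braid, at a growth rate between $h(b)$ and $15n\,h(b)$. Convex quadratic potentials realize no braid other than a rotation of the row.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

\subsection{Guidance with several exits in mind}

Path-Integral Diffusion (PID) \cite{hpid} samples a target in unit time by solving
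\begin{equation}\label{eq:sot}
\min_u\ \E\int_0^1\Bigl(\tfrac12|u_t(x_t)|^2+V_t(x_t)\Bigr)dt,\qquad
dx_t=u_t(x_t)\,dt+dW_t,\quad x_0=0,\quad x_1\sim\ptar .
\end{equation}
The potential changes the routes and leaves the terminal law alone. Chertkov's GH--PID \cite{ghpid} takes $V_t(x)=\frac{\beta_t}{2}|x-\nu_t|^2$ and steers planar ensembles toward Gaussian mixtures with two or three modes. That paper proposes anisotropic and higher-order potentials as next steps. Matrix stiffness has since been developed in \cite{lqpid}, and general potentials are treated numerically in \cite{gsbm}. These works construct samplers. We know of no earlier result that quantifies what the whole class of convex potentials can achieve in navigation to several exits.

\subsection{The question in focus}

When several streams of agents share a plane, the way they pass one another is a braid. Braids are an established task specification in multi-robot planning \cite{diaz,batt}. We fix the braid, the entrances and the shape of the exit formation, and leave all other geometry to the designer.
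\begin{quote}
\emph{How much larger than the entrance formation must the exit formation be for one guided diffusion to keep every stream in its lane?}
\end{quote}

Under convex guidance two streams can circle each other any number of times with arbitrarily little spreading. Three streams behave differently. In the six-crossing pigtail no pair has any net winding, yet the threshold for the spreading factor is exactly $21$.

\subsection{Ideas from stirring and from linkages}

The lower bound combines two known ideas. Log-concavity is preserved by heat flow and yields contractive maps \cite{prekopa,km}. A braid forces material lines to stretch, as in the theory of topological stirring \cite{bas}. A coupling of the $n$ streams lets us use both for a noisy sampler.

The matching construction uses the carpenter's rule theorem of Connelly, Demaine and Rote \cite{cdr}; see also \cite{streinu}. We view the stretched material line as a folded ruler and unfold it. For general convex potentials we also use the braid factorization of Dynnikov and Wiest \cite{dw}. The closest control-theoretic work we know is \cite{ag}, which builds rotations from linear gradient flows and imposes no convexity.

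\subsection{Contributions of this paper}

\begin{itemize}
\item \textbf{A topological lower bound.} Theorem~\ref{thm:lower} applies to every contractive sampler, hence to every convex potential. It allows any target and lanes of finite width, and it does not depend on the stiffness.
\item \textbf{A reduction to geometry.} When the lanes can be designed freely, the stochastic threshold equals that of a deterministic problem about $n$ moving points (Proposition~\ref{prop:reduction}).
\item \textbf{Exact thresholds.} For entrances and exits in equally spaced rows, the lower bound is sharp for contractive samplers and every braid (Theorem~\ref{thm:A}). It is sharp for convex potentials and every three-strand or alternating braid (Theorem~\ref{thm:B}).
\item \textbf{The remaining cost of a potential.} With four modes, convex potentials meet a second obstruction that is not topological. For all $n$, the spreading they need under repetition is exponential if and only if the braid has positive entropy (Theorem~\ref{thm:C}).
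\end{itemize}

\section{Braided Lanes: Problem Formulation}\label{sec:form}

\subsection{Path laws and backward flows}

We identify the plane with $\C$ and write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product. The path law of PID \cite{hpid} is
\begin{equation}\label{eq:law}
\mathbb P=\int \ptar(y)\,\mathbb P^y\,dy,\qquad
d\mathbb P^y\propto\exp\Bigl(-\int_0^1V_t(x_t)\,dt\Bigr)\,d\mathbb W^y,
\end{equation}
where $\mathbb W^y$ is the Brownian bridge from $0$ to $y$. We compare three classes of samplers started at $x_0=0$. All coefficients, and the spatial derivatives mentioned, are continuous in $(t,x)$ apart from finitely many jumps in $t$.

\paragraph{Quadratic ($\qd$).} The law \eqref{eq:law} with each $V_t$ a convex polynomial of degree at most two. This class contains GH--PID and the unit-noise, zero-base-drift case of \cite{lqpid}.

\paragraph{Convex ($\cvx$).} The law \eqref{eq:law} with each $V_t$ convex and $C^2$, and with uniformly bounded Hessians.

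\paragraph{Contractive ($\ctr$).} Given $x_1=y$, the path has the law of the solution of
\begin{equation}\label{eq:back}
X_t(y)=y-\int_t^1g_s\bigl(X_s(y)\bigr)\,ds+\widetilde W_{1-t},\qquad 0<t\le1 .
\end{equation}
Here $\widetilde W$ is a Brownian motion. The field $g_t$ is $C^1$, its derivative is bounded uniformly on each $[t_0,1]$ with $t_0>0$, and it is monotone:
\[
\langle g_t(x)-g_t(x'),x-x'\rangle\ge0 .
\]
These are diffusion models whose noising dynamics never increases distances.

\begin{lemma}\label{lem:flow}
Every convex sampler is contractive, with $g_t=\nabla\phi_t$ for a convex function $\phi_t$. For a quadratic sampler $g_t$ is affine.
\end{lemma}

The proof is in Appendix~\ref{app:green}. For a fixed continuous noise path, \eqref{eq:back} is an ordinary differential equation for $X_t-\widetilde W_{1-t}$. So the maps $X_t$ form an isotopy of $C^1$ diffeomorphisms with $X_1=\mathrm{id}$. Monotonicity shows that
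\begin{equation}\label{eq:mono}
t\mapsto|X_t(y)-X_t(y')|\quad\text{is nondecreasing.}
\end{equation}
In particular every $X_t$ is $1$-Lipschitz.

\subsection{Lanes and the dilation threshold}

A \emph{formation} is a set $P$ of $n\ge2$ distinct points. The standard row is $P_n\doteq\{1,\dots,n\}\subset\C$. A path of formations from $P$ to $\rho P$ becomes a loop when we shrink $\rho P$ back to $P$. If this loop represents the braid $b$, the path has \emph{type} $(P,b,\rho)$.

Braids based at $P_n$ form the group $B_n$. We write $\Delta_{ij}$ for the half twist of positions $i,\dots,j$, and put $\sigma_i\doteq\Delta_{i,i+1}$ and $\Delta\doteq\Delta_{1n}$. Words are read in the order of time.

A \emph{lane system} consists of an entrance time $t_0\in(0,1)$, continuous centerlines $c_1(t),\dots,c_n(t)$, and a continuous radius $r(t)>0$ on $[t_0,1]$. The closed discs $D_j(t)$ with these centers and radius must be disjoint at each time. The type of the system is that of its centerlines. A trajectory \emph{follows} lane $j$ if $x_t\in D_j(t)$ for all $t\in[t_0,1]$, and it \emph{fails} if it follows no lane. Let $\pi_j$ be the target mass of the exit $D_j(1)$.

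We call $\rho$ \emph{attainable} for $(P,b)$ in a class $\K$ if for every $\varepsilon>0$ there are
\begin{itemize}
\item a lane system of type $(P,b,\rho)$ and radius at most $\varepsilon$, and
\item a sampler in $\K$ with target $\frac1n\sum_{p\in P}\mathcal N(\rho p,\varsigma^2I)$, for some $\varsigma>0$,
\end{itemize}
such that each lane is followed with probability at least $(1-\varepsilon)/n$. The \emph{threshold} $\rho_\K(b;P)$ is the infimum of the attainable $\rho$, or $\infty$ if there is none. We abbreviate $\rho_\K(b)\doteq\rho_\K(b;P_n)$.

\paragraph{Why convexity matters.} Without it there is no obstruction. For any lane system take $V_t(x)=M\operatorname{dist}(x,\bigcup_jD_j(t))$ after $t_0$, and $V_t=0$ before. A Brownian bridge to an interior point of an exit follows that lane with positive probability. The weight in \eqref{eq:law} tends to the indicator of this event as $M\to\infty$. So the failure probability tends to the target mass outside the exits.

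\section{Topological Diagnostics and the Lower Bound}\label{sec:lower}

\subsection{Stretch number and entropy}

For $b\in B_n$ choose an isotopy $\Phi^s$ of the plane, $0\le s\le1$, such that $\Phi^1=\mathrm{id}$ and $s\mapsto\Phi^s(P_n)$ represents $b$. The map $\Phi_b\doteq\Phi^0$ drags the plane backward along the braid. It is determined by $b$ up to isotopy relative to $P_n$. For $1\le i,j\le n-1$ put
\[
\alpha_j\doteq\Phi_b([j,j+1]),\qquad \ell_i\doteq\{x:\re x=i+\tfrac12\}.
\]
Let $N_{ij}$ be the least number of points of $\alpha_j\cap\ell_i$ over all such isotopies. One smooth representative attains all these minima at once, with transverse intersections \cite[Ch.~1]{fm}. The \emph{stretch number} is
\begin{equation}\label{eq:Lambda}
\Lambda(b)\doteq\max_jN_j,\qquad N_j\doteq\sum_iN_{ij}.
\end{equation}
Informally, $N_j$ is the length of $\alpha_j$ pulled tight.

We also use the norm $\|b\|$ of \cite{dw}. Let $b$ act on a large disc, fixing its boundary, and apply it to the chords cut out by the $\ell_i$. Then $\|b\|$ is the least number of intersections of their images with the real axis.

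The topological entropy $h(b)$ is the logarithm of the largest dilatation of a pseudo-Anosov piece of $b$, and is zero if there is no such piece. It is a standard consequence of the Nielsen--Thurston classification that $h(b)$ is the growth rate of these intersection numbers \cite{flp,fm,moussafir}:
\begin{equation}\label{eq:entropy}
h(b)=\lim_{k\to\infty}\tfrac1k\log\Lambda(b^k)=\lim_{k\to\infty}\tfrac1k\log\|b^k\| .
\end{equation}

\subsection{One noise path for all lanes}

\begin{lemma}\label{lem:thread}
Suppose a contractive sampler fails with probability less than $\min_j\pi_j$. Then there are a noise path and points $y_1,\dots,y_n$ such that $X_t(y_j)\in D_j(t)$ for all $j$ and all $t\in[t_0,1]$.
\end{lemma}

\begin{proof}
Let $q_j$ be the failure probability given $x_1\in D_j(1)$. Then $\sum_j\pi_jq_j<\min_j\pi_j$, so $\sum_jq_j<1$. Draw $y_j$ from the target conditioned on $D_j(1)$, independently of $\widetilde W$. Solve \eqref{eq:back} from all these points with the same $\widetilde W$. The $j$th solution leaves lane $j$ with probability $q_j$, so with positive probability none leaves its lane.
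\end{proof}

\subsection{The bound}

\begin{theorem}\label{thm:lower}
Consider a lane system of type $(P_n,b,\rho)$ with entrance radius $\rin$ and exit radius $\rout$. If
\begin{equation}\label{eq:lower}
\rho+2\rout<(1-2\rin)\,\Lambda(b),
\end{equation}
then every contractive sampler, with any target, fails with probability at least $\min_j\pi_j$. Consequently
\[
\rho_\cvx(b)\ge\rho_\ctr(b)\ge\Lambda(b).
\]
\end{theorem}

\begin{proof}
Number the lanes by their exits. Suppose the failure probability is smaller, and apply Lemma~\ref{lem:thread}. The arc $\alpha\doteq X_{t_0}([y_j,y_{j+1}])$ has length at most $\rho+2\rout$, because $X_{t_0}$ is $1$-Lipschitz.

We identify its isotopy class. Disjointness gives $\rout<\rho/2$. Hence the polygon $y_1\cdots y_n$ remains a graph over the real axis as each $y_k$ moves straight to $\rho k$. The paths $X_t(y_k)$ deform to the centerlines inside the disjoint discs, so they trace $b$. Fix $r'\in(\rin,\frac12)$. Move the points $X_{t_0}(y_k)$ to $P_n$ by an isotopy supported within distance $r'$ of $P_n$. This turns $\alpha$ into a representative of $\alpha_j$ and changes nothing in the strips $i+r'<\re x<i+1-r'$.

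Each vertical line in the $i$th strip is isotopic to $\ell_i$, so it meets $\alpha$ at least $N_{ij}$ times. Therefore
\[
\len(\alpha)\ge\int\#\bigl(\alpha\cap\{\re x=a\}\bigr)\,da\ge(1-2r')N_j .
\]
Letting $r'\downarrow\rin$ and maximizing over $j$ contradicts \eqref{eq:lower}.

In the definition of attainability the failure probability is at most $\varepsilon$, while $\pi_j\ge(1-\varepsilon)/n$. Letting $\varepsilon\to0$ proves the last assertion.
\end{proof}

Since $\rout<\rho/2$, condition \eqref{eq:lower} holds for exits of any width once $\rho\le(\frac12-\rin)\Lambda(b)$. Quadratic guidance is far more restricted.

\begin{proposition}\label{prop:quad}
If $\rho_\qd(b)<\infty$, then $b$ is a power of $\Delta$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:thread} to lanes of small radius $\varepsilon$. By \eqref{eq:mono}, the points $X_t(y_j)$ are at least $1-2\varepsilon$ apart and lie within $\varepsilon$ of the points $X_t(\rho j)$. So the latter also trace $b$. Since $X_t$ is affine, they form an equally spaced row at all times. Such a row can only translate, dilate and turn.
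\end{proof}

\section{Navigation as Unfolding}\label{sec:cases}

We now remove the noise from the problem. A \emph{motion} is a Lipschitz path $z:[0,1]\to\C^n$ with distinct coordinates. For a cycle $\tau=(i_1,\dots,i_m)$ of $m\ge2$ distinct indices, with $i_{m+1}=i_1$, put
\[
K_\tau(z,v)\doteq\sum_{k=1}^m\langle v_{i_k},z_{i_k}-z_{i_{k+1}}\rangle .
\]
A motion is \emph{expansive} if $K_\tau(z,z')\ge0$ almost everywhere for all $2$-cycles. This says that no distance decreases. It is \emph{convex} if the same holds for all cycles. In either case it is \emph{strict} if it is smooth and the inequalities are strict everywhere. Common translations of the points, or of the velocities, do not change $K_\tau$.

The convex condition is Rockafellar's cyclic monotonicity \cite{rock}. It holds when the velocities are subgradients of one convex function, as one sees by summing the subgradient inequalities around a cycle.

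\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] For any motion $z$, the motion $e^{\eta s}z(s)$ is convex when $\eta$ is large. For a straight motion of length $O(\varepsilon)$ near a fixed formation, $\eta=O(\varepsilon)$ suffices.
\item[(b)] Given an expansive (convex) motion of type $(P,b,\rho)$ and $\eta>0$, there is a strict expansive (convex) motion of type $(P,b,e^\eta\rho)$ with $z'(0)=\eta z(0)$.
\item[(c)] At a collinear formation, the (strict) inequalities for $2$-cycles imply those for all cycles. In particular, turning a row rigidly and widening its gaps are convex motions.
\end{enumerate}
\end{lemma}

\begin{proof}
Multiplication by $e^{\eta s}$ replaces $K_\tau(z,z')$ by
\[
e^{2\eta s}\Bigl(K_\tau(z,z')+\frac\eta2\sum_k|z_{i_k}-z_{i_{k+1}}|^2\Bigr),
\]
which proves (a). For (b), reparametrize $z$ to be constant near both ends and mollify it at scale $\varepsilon$. Since $K_\tau$ is bilinear and $z'$ is bounded, the inequalities hold up to $O(\varepsilon)$. Take $\varepsilon$ small and multiply by $e^{\eta s}$. In (c), only the velocity components along the line matter. They are (strictly) monotone in position, so they are values of the derivative of a (strictly) convex function.
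\end{proof}

\begin{proposition}\label{prop:reduction}
The threshold $\rho_\ctr(b;P)$ is the infimum of the $\rho$ for which an expansive motion of type $(P,b,\rho)$ exists. The same holds for $\rho_\cvx(b;P)$ and convex motions.
\end{proposition}

Appendix~\ref{app:real} proves this by constructing the samplers. By Lemma~\ref{lem:basic}(a) both thresholds are finite. Concatenating rescaled motions shows that they are submultiplicative in $b$. Hence the rates
\[
h_\K(b)\doteq\lim_{k\to\infty}\tfrac1k\log\rho_\K(b^k),\qquad \K\in\{\cvx,\ctr\},
\]
exist.

\paragraph{Other formations.} Fix a smooth path from $P_n$ to $P$ to identify their braid groups. By Lemma~\ref{lem:basic}(a), traversing it in either direction costs a fixed dilation. Thus $\rho_\K(b;P)$ and $\rho_\K(b)$ agree up to a factor independent of $b$. Our statements about rates therefore hold for every formation, including triangular ones.

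\subsection{Case A: Contractive Samplers and Every Braid}

We use the following theorem of \cite{cdr}. \emph{Every simple polygonal arc in the plane can be moved continuously to a straight one so that it stays simple, its edges keep their lengths, and no distance between two vertices decreases.}

\begin{theorem}\label{thm:A}
For every $n\ge2$ and $b\in B_n$,
\[
\rho_\ctr(b)=\Lambda(b),\qquad h_\ctr(b)=h(b).
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:lower}, Proposition~\ref{prop:reduction} and \eqref{eq:entropy}, it suffices to realize $b$ by expansive motions with dilation arbitrarily close to $\Lambda(b)$.

\emph{Step 1: pull the arcs tight.} Take a smooth $\Phi_b$ that attains all $N_{ij}$ transversally. Let $\psi$ be an increasing diffeomorphism of $\mathbb R$ that fixes $1,\dots,n$ and has $\psi'\le\delta$ outside the $\delta$-neighborhoods of $\frac32,\dots,n-\frac12$. The map $(a,a')\mapsto(\psi(a),\delta a')$ is isotopic to the identity relative to $P_n$.

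For small $\delta$, the arc $\alpha_j$ crosses the $\delta$-strip around $\ell_i$ exactly $N_{ij}$ times, each time monotonically. After the map, each crossing has horizontal extent at most $1$. So the image of $\alpha_j$ has length at most $N_j+2\delta\len(\alpha_j)$. Given $\varepsilon>0$, we may thus choose a smooth isotopy $\Phi^s$ for $b$ with $\len(\alpha_j)\le N_j+\varepsilon$ for all $j$.

Subdivide $[1,n]$, keeping the integers as marked vertices. If the subdivision is fine enough, the polygon inscribed in $\Phi^s([1,n])$ is simple for every $s$. Let $\Gamma$ be this polygon at $s=0$.

\emph{Step 2: unfold.} Straighten $\Gamma$ by the theorem of \cite{cdr}. No distance between marked vertices decreases. They end in order on a line, with gaps at most $N_j+\varepsilon$. Widen all gaps to $\rho\doteq\Lambda(b)+\varepsilon$. Then move the row rigidly so that its $j$th point is $\rho j$. Let $b'$ be the braid traced.

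\emph{Step 3: identify the braid.} Steps 1 and 2 give two paths of simple polygonal arcs from $\Gamma$ to a straight arc. Undo the dilation and respace the unmarked vertices. The two paths then form a loop of embeddings $\Gamma_s:[1,n]\to\C$, based at the inclusion, whose marked vertices trace $b^{-1}b'$.

Consider the loops of formations $\{\Gamma_s(1+\theta(j-1))\}_{j=1}^n$ as $\theta$ decreases from $1$. The base formation changes by a homothety. For small $\theta>0$ the points are equally spaced on the first edge. Hence $b^{-1}b'$ is a power of $\Delta^2$. Appending rigid turns of the final row changes $b'$ to $b$ at no cost.

\emph{Step 4: regularity.} We may pin the first edge during the unfolding and stop at the first time $s_*$ at which the arc is straight. Before $s_*$ its vertices are not collinear, so by trilateration they are locally smooth functions of their pairwise distances. These distances are nondecreasing. Parametrizing by their sum makes the motion Lipschitz on each $[0,s]$ with $s<s_*$. Replace the short remaining piece by a straight motion. By Lemma~\ref{lem:basic}(a), the extra dilation is arbitrarily close to $1$.
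\end{proof}

\subsection{Case B: Convex Potentials That Meet the Bound}

Call a braid \emph{alternating} if it is a word in $\sigma_1,\sigma_2^{-1},\sigma_3,\sigma_4^{-1},\dots$, without the inverses of these letters. To such a word we attach gaps $\gamma_1,\dots,\gamma_{n-1}$. They start at $1$, and a letter with index $i$ acts by
\begin{equation}\label{eq:gaps}
\gamma_{i-1}\leftarrow\gamma_{i-1}+\gamma_i,\qquad \gamma_{i+1}\leftarrow\gamma_{i+1}+\gamma_i,
\end{equation}
with indices out of range ignored.

\begin{theorem}\label{thm:B}
If $n\le3$, or if $b\in B_n$ is alternating, then
\[
\rho_\cvx(b)=\Lambda(b),\qquad h_\cvx(b)=h(b).
\]
For an alternating word, $\Lambda(b)=\max_j\gamma_j$.
\end{theorem}

For the pigtail $\sigma_1\sigma_2^{-1}\sigma_1\cdots\in B_3$ the successive gaps are $(1,2),(3,2),(3,5),(8,5),\dots$. With $m$ letters the threshold is therefore $F_{m+2}$, where $F_1=F_2=1$.

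The construction for alternating words uses the next move, which reverses the crimp fold of \cite{arkin}.

\begin{lemma}\label{lem:block}
From a row $p_1<\dots<p_n$, either half twist $\Delta_{ij}^{\pm1}$ can be performed by a convex motion that ends in a row. The block keeps its width $w=p_j-p_i$. Each gap adjacent to the block grows by $w$, and the other outside gaps are unchanged.
\end{lemma}

\begin{proof}
For $0\le\theta\le\pi$ put
\[
z_k(\theta)=\begin{cases}p_k,&k<i,\\ p_j+(p_k-p_j)e^{\ii\theta},&i\le k\le j,\\ p_k+w(1-e^{\ii\theta}),&k>j.\end{cases}
\]
Let $v=-\ii e^{\ii\theta}$. In the three cases the velocities are $0$, $(p_j-p_k)v$ and $wv$. The corresponding values of $\langle v,z_k-p_j\rangle$ are
\[
(p_k-p_j)\sin\theta\le0,\qquad 0,\qquad (p_k-p_i)\sin\theta\ge0 .
\]
So the velocities are subgradients of $x\mapsto w\max\{0,\langle v,x-p_j\rangle\}$. The outside points stay in order, strictly to the left and right of the block, so the braid is the half twist. The final gaps are read off at $\theta=\pi$. Complex conjugation gives the other sign.
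\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Both families are closed under positive powers, so it suffices to compute the thresholds. For $n=2$, expansive and convex motions coincide.

\emph{Three strands.} By Theorem~\ref{thm:A} and Lemma~\ref{lem:basic}(b), there is a strict expansive motion $z$ for $b$ with dilation arbitrarily close to $\Lambda(b)$. We make $e^{\ii\theta(s)}z(s)$ convex by choosing $\omega=\theta'$, with $\theta(0)=0$. The quantities to control are $K_\tau(z,z'+\ii\omega z)$. For $2$-cycles they do not depend on $\omega$.

The values for the two $3$-cycles add up to the sum of the three $2$-cycle values, which is positive. Their coefficients of $\omega$ are plus and minus twice the area of the triangle. If the area is nonzero, choose $\omega$ to make the two values equal, hence positive. If it is zero, $\omega=0$ works by Lemma~\ref{lem:basic}(c). The strict inequalities are open in $s$ and convex in $\omega$, so a partition of unity gives a smooth admissible $\omega(s)$.

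The new motion ends in a row. Turning it back through $-\theta(1)$ is a convex motion and restores the type of $z$.

\emph{Alternating words.} Apply Lemma~\ref{lem:block} to each letter. The gaps evolve by \eqref{eq:gaps}. Widening them to the largest gives $\rho_\cvx(b)\le\max_j\gamma_j$. By Theorem~\ref{thm:lower}, it remains to show that $N_j\ge\gamma_j$. This is the absence of cancellation familiar from Penner's construction \cite{penner}.

Pass to the double cover of $\C$ branched over $P_n$. Let $e_j$ be the homology class of the loop over $[j,j+1]$. A lift of $\ell_i$ crosses the loop $e_i$ once and misses the others. It meets the loop over $\alpha_j$ once for each point of $\alpha_j\cap\ell_i$. So if that loop has class $\sum_im_ie_i$, then $N_{ij}\ge|m_i|$.

The map $\Phi_{\sigma_i}$ lifts to a Dehn twist about $e_i$ \cite[Sec.~9.4]{fm}. With a suitable orientation of the cover, it acts by $x\mapsto x+(x\cdot e_i)e_i$, where the dot is the intersection form. Orient the loops so that $e_j\cdot e_i=1$ for odd $i$ and $j=i\pm1$. By antisymmetry, every allowed letter with index $i$ then sends $e_{i\pm1}$ to $e_{i\pm1}+e_i$ and fixes the other $e_j$. For a word $b_1\cdots b_m$ we have $\Phi_b=\Phi_{b_1}\circ\dots\circ\Phi_{b_m}$. The coordinate sums of the images of the $e_j$ therefore obey \eqref{eq:gaps}, and $N_j\ge\gamma_j$.
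\end{proof}

\subsection{Case C: Convex Potentials and General Braids}

Dynnikov and Wiest \cite[Theorem~1.3, with $C_2=9$]{dw} prove that every $b\in B_n$ is a product of powers $\Delta_{i_aj_a}^{k_a}$ with
\begin{equation}\label{eq:dw}
\sum_a\log_2(|k_a|+1)\le9n\log_2\frac{\|b\|}{n-1}.
\end{equation}

\begin{theorem}\label{thm:C}
\begin{enumerate}
\item[(i)] Every $b\in B_n$ satisfies $\rho_\cvx(b)\le(n-1)\|b\|^{15n}$. Hence
\[
h(b)\le h_\cvx(b)\le15n\,h(b).
\]
\item[(ii)] There is a braid $b\in B_4$ with $\Lambda(b)\le9<\rho_\cvx(b)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
Perform $\Delta_{ij}^k$ by $|k|$ applications of Lemma~\ref{lem:block}. The block keeps its width, so the span of the row grows by a factor of at most $2|k|+1\le3^{\log_2(|k|+1)}$. By \eqref{eq:dw}, the final span is at most $(n-1)\|b\|^{9n\log_23}$, and $9\log_23<15$. No gap exceeds the span, so widening the gaps to the largest proves the first bound. The bounds on the rate follow from \eqref{eq:entropy} and Theorem~\ref{thm:lower}.
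\end{proof}

Part (ii) is proved in Appendix~\ref{app:four}. An almost optimal motion for that braid must flex a four-bar linkage, and a convex gradient cannot flex such a linkage in general position without lengthening its bars.

\section{Discussion and Outlook}

The three classes have different reach. Convex quadratic guidance can at most turn a row of modes. General convex guidance can weave the modes in any pattern, but repeating a pattern of positive entropy forces exponential spreading. Allowing every contractive noising flow lowers the threshold for some braids, and the growth rate is then exactly the entropy. To get below $\Lambda(b)$ a sampler must give up contractivity, for example by placing nonconvex ridges between the lanes.

The upper bounds are existence results. They use a short time window, large drifts and narrow target components, and they do not retain the closed-form score of GH--PID. Theorem~\ref{thm:lower} needs none of these choices.

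\subsection*{Future Directions}

\paragraph{(1) The convex rate for four or more modes.} Theorem~\ref{thm:C}(ii) separates the two thresholds for one braid. It does not separate their growth rates. We do not know whether $h_\cvx(b)>h(b)$ can occur, or whether the factor $15n$ can be replaced by a constant.

\paragraph{(2) Exact thresholds for other formations.} Away from equally spaced rows, our formulas hold only up to a factor depending on the formation.

\appendix

\section{Green Function and Backward Flow for Convex Potentials}\label{app:green}

We prove Lemma~\ref{lem:flow}. The forward Green function is
\[
G^{(+)}_t(x)=\frac{e^{-|x|^2/2t}}{2\pi t}\;\E\exp\Bigl(-\int_0^tV_s\bigl(\tfrac stx+\xi_s\bigr)ds\Bigr),
\]
where $\xi$ is a Brownian bridge from $0$ to $0$ on $[0,t]$. Convexity gives $V_s(x)\ge-C(1+|x|)$. Together with the Hessian bound, this justifies the limits and differentiations below by dominated convergence.

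Replace the integral by Riemann sums. The integrand, multiplied by the Gaussian density of the sampled values of $\xi$, is jointly log-concave. Marginals of log-concave functions are log-concave \cite{prekopa}. Passing to the limit shows that $\phi_t\doteq-\log G_t^{(+)}$ is convex.

Let $L$ bound the Hessians of the $V_s$. Differentiating twice writes $\nabla^2\phi_t$ as $I/t$, plus an average of $\int_0^t(s/t)^2\nabla^2V_s\,ds$, minus a covariance matrix. Hence
\[
0\preceq\nabla^2\phi_t\preceq(t^{-1}+L)I .
\]

Let $G(s,x';t,x)$ be the Feynman--Kac kernel. Under $\mathbb P^y$ the reversed path is Markov. Its transition density from $(t,x)$ to $(s,x')$, for $s<t$, is
\[
G(s,x';t,x)\,G_s^{(+)}(x')\big/G_t^{(+)}(x).
\]
This is the Doob transform by $G^{(+)}$, so the drift in reversed time is $\nabla\log G_t^{(+)}=-\nabla\phi_t$. That is \eqref{eq:back} with $g_t=\nabla\phi_t$. If $V_t$ is quadratic, then $G_t^{(+)}$ is Gaussian and $g_t$ is affine. \qed

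\section{From Motions to Samplers and Back}\label{app:real}

We prove Proposition~\ref{prop:reduction}.

\subsection{A sampler gives a motion}

Let $\rho$ be attainable and apply Lemma~\ref{lem:thread} to lanes of small radius $\varepsilon$. The paths
\[
z_j(t)\doteq X_t(y_j)-\widetilde W_{1-t}+\frac{1-t}{1-t_0}\,\widetilde W_{1-t_0},\qquad t_0\le t\le1,
\]
are Lipschitz. They have the same endpoints and the same braid as the paths $X_t(y_j)$. Their velocities equal $g_t(X_t(y_j))$ up to a common vector. So the motion is expansive, and it is convex if $g_t$ is a convex gradient. By Lemma~\ref{lem:basic}(a), correcting its ends gives a motion of type $(P,b,(1+O(\varepsilon))\rho)$.

For the converse, Lemma~\ref{lem:basic}(b) reduces us to a strict motion $z$ of type $(P,b,\rho)$ with $z'(0)=\eta z(0)$ and $\eta>0$. We show that $\rho$ is attainable. The centerlines will be time changes of the $z_j$. Fix $\varepsilon$ so small that discs of radius $\varepsilon$ about them are disjoint.

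\subsection{An expansive motion gives a contractive sampler}

By strictness and compactness there is $c>0$ such that, for every $s$, the map $z_j(s)\mapsto z_j(s)-cz_j'(s)$ is $1$-Lipschitz. Kirszbraun's theorem extends it to a $1$-Lipschitz map $T_s$ of the plane. As in \cite{minty}, the field $(x-T_s(x))/c$ is monotone and $2/c$-Lipschitz. It equals $z_j'(s)$ at $z_j(s)$.

Freeze these fields on a fine grid in $s$ and mollify them in $x$. For any $\varepsilon'>0$ this gives smooth monotone $2/c$-Lipschitz fields $\bar g_s$, piecewise constant in $s$, with $|\bar g_s(z_j(s))-z_j'(s)|\le\varepsilon'$.

Put $t_0=1-\delta$ and $s=(t-t_0)/\delta$. On $[t_0,1]$ set $c_j(t)=z_j(s)$ and $g_t=\bar g_s/\delta$. Before $t_0$ set $g_t(x)=x/t$, so that the backward path returns to $0$ along a Brownian bridge. By Girsanov's theorem, with a Gaussian-mixture target this Markov law has finite relative entropy with respect to Wiener measure. It is therefore generated by the controlled equation in \eqref{eq:sot} with a drift of finite energy \cite{follmer}.

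Gr\"onwall's inequality gives
\[
\sup_{t_0\le t\le1}|X_t(y)-c_j(t)|\le e^{2/c}\Bigl(|y-c_j(1)|+\varepsilon'+\sup_{0\le t\le\delta}|\widetilde W_t|\Bigr).
\]
Let $y$ be drawn from the $j$th target component. For small $\varsigma$, $\varepsilon'$ and $\delta$, the right side is at most $\varepsilon$ with probability at least $1-\varepsilon$.

\subsection{A convex motion gives a convex potential}

A potential acts on accelerations. We speed the motion up so that its accelerations inherit the cycle inequalities from its velocities.

\paragraph{The potential.} Choose $A>0$ so large that $a\doteq Az'+z''$ satisfies $K_\tau(z,a)\ge n\kappa$ for some $\kappa>0$, all $s$ and all cycles $\tau$. Give the directed edge $i\to j$ the weight $\langle a_i,z_j-z_i\rangle+\kappa$. No cycle has positive weight. Let $f_j(s)$ be the largest weight of a path from $1$ to $j$, as in \cite{rock}. It is continuous in $s$, and
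\[
f_j\ge f_i+\langle a_i,z_j-z_i\rangle+\kappa\qquad(i\ne j).
\]
So $\max_i\{f_i+\langle a_i,x-z_i\rangle\}$ equals its $j$th piece within distance $2r_0$ of $z_j$, for some $r_0>0$ independent of $s$. Mollify it with a radial kernel of radius $r_0$. The result $U_s$ is smooth and convex, with uniformly bounded Hessian. It is affine with gradient $a_j$ within distance $r_0$ of $z_j$.

Define $s(t)$ by $\dot s=e^{As}/\delta$ and $s(1)=1$, and define $t_0$ by $s(t_0)=0$. Then $1-t_0\le\delta$. Put $c_j(t)=z_j(s(t))$ and $\mu=\eta/\delta$. For small $\delta$ there is $\beta>0$ with $\sqrt\beta\coth(\sqrt\beta\,t_0)=\mu$. Set
\[
V_t(x)=\begin{cases}\beta|x|^2/2,&t<t_0,\\ \dot s^2\,U_{s(t)}(x),&t\ge t_0.\end{cases}
\]
Then $G^{(+)}_{t_0}(x)\propto e^{-\mu|x|^2/2}$. Since $\ddot s=A\dot s^2$, we also have
\begin{equation}\label{eq:EL}
\ddot c_j=\nabla V_t(c_j),\qquad \dot c_j(t_0)=\mu\,c_j(t_0).
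\end{equation}

\paragraph{Concentration.} Under $\mathbb P^{c_j(1)}$, the path on $[t_0,1]$ has density proportional to
\[
\exp\Bigl(-\frac\mu2|x_{t_0}|^2-\int_{t_0}^1V_t(x_t)\,dt\Bigr)
\]
with respect to Brownian motion run backward from $c_j(1)$. Write $x=c_j+\xi$, so that $\xi_1=0$. After integration by parts, the Cameron--Martin factor of this shift is proportional to
\[
\exp\Bigl(\langle\dot c_j(t_0),\xi_{t_0}\rangle+\int_{t_0}^1\langle\ddot c_j,\xi_t\rangle\,dt\Bigr).
\]
By \eqref{eq:EL} it cancels the linear terms. So, with respect to Brownian motion run backward from $0$, the law of $\xi$ has density proportional to $e^{-R}$, where
\[
R=\frac\mu2|\xi_{t_0}|^2+\int_{t_0}^1\Bigl(V_t(c_j+\xi_t)-V_t(c_j)-\langle\nabla V_t(c_j),\xi_t\rangle\Bigr)dt\ \ge0 .
\]

The integral vanishes when $\sup|\xi|\le r_0$. The Brownian expectation of $e^{-\mu|\xi_{t_0}|^2/2}$ is $(1+\mu(1-t_0))^{-1}\ge(1+\eta)^{-1}$. Hence the normalizing constant is at least $(1+\eta)^{-1}-o(1)$ as $\delta\to0$. Since $e^{-R}\le1$,
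\[
\mathbb P^{c_j(1)}\bigl(\sup|\xi|>\varepsilon/2\bigr)\le
\frac{\Pr\bigl(\sup_{t\le\delta}|\widetilde W_t|>\varepsilon/2\bigr)}{(1+\eta)^{-1}-o(1)}\longrightarrow0 .
\]
By \eqref{eq:mono}, moving the endpoint by at most $\varepsilon/2$ moves the coupled path by at most $\varepsilon/2$. Taking $\delta$ and $\varsigma$ small completes the proof. \qed

\section{The Four-Mode Obstruction}\label{app:four}

We prove Theorem~\ref{thm:C}(ii).

\paragraph{The braid.} Let $\alpha_1$ consist of semicircles joining the real points
\[
2,\quad3.2,\quad0,\quad5,\quad3.8,\quad1.8,\quad3
\]
in this order, alternately below and above the axis, starting below. Let $\alpha_2$ be the upper semicircle from $3$ to $1$, and $\alpha_3$ the lower semicircle from $1$ to $4$. On each side of the axis the diameters are nested or disjoint. So the union is a simple arc through $2,3,1,4$, and these are the arcs $\alpha_j$ of some $b\in B_4$. They cross the lines $\ell_i$ a total of $9$, $2$ and $3$ times. Thus $\Lambda(b)\le9$.

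Suppose that $\rho_\cvx(b)\le9$. For each small $\varepsilon$, apply Lemma~\ref{lem:thread} to a convex sampler and lanes with $\rho\le9+\varepsilon$ and radius at most $\varepsilon$. Let $z_k(t)$ be the resulting path that enters near $k$, and put $d_{kl}=|z_k-z_l|$. The arc $\alpha(t)=X_t([y_1,y_2])$ joins $z_2$ to $z_3$ and has length at most $9+3\varepsilon$.

\paragraph{Four distances are almost frozen.} Use a continuously moving rigid frame in which $z_1=1$ and $z_2$ is real and greater than $1$. Let $\mathcal U$ be the set of such formations with $|z_k-k|\le\frac1{10}$ for all $k$. We claim that, until the formation first leaves $\mathcal U$,
\begin{equation}\label{eq:taut}
\len\alpha(t)\ge2d_{23}+d_{13}+d_{14}+d_{24}.
\end{equation}

Extend the polygon $z_1z_2z_3z_4$ by two horizontal rays. This gives a graph with slopes less than $1$ in absolute value. Call its pieces $J_0,\dots,J_4$ from left to right. By continuity, $\alpha(t)$ is isotopic to an arc with the crossing sequence of $\alpha_1$, namely $J_3,J_0,J_4,J_3,J_1$.

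This sequence is reduced: consecutive letters differ, the first piece is not adjacent to $z_2$, and the last is not adjacent to $z_3$. In the universal cover of the punctured plane, the five corresponding lifts therefore separate the two ends of the lifted arc. So $\alpha(t)$ meets these pieces in this order. In particular it passes in order through points $q_1\in J_3$, $q_2\in J_0$, $q_3\in J_4$ and $q_4\in J_1$.

Thus $\alpha(t)$ is at least as long as the polygon $z_2q_1q_2q_3q_4z_3$. Slide $q_1,q_2,q_3,q_4$ along the graph to $z_3,z_1,z_4,z_2$. Each point moves toward both of its neighbors in this polygon, so by the slope bound the length does not increase. This proves \eqref{eq:taut}.

At the entrance the right side of \eqref{eq:taut} is at least $9-10\varepsilon$, and all distances are nondecreasing. So the four \emph{bars} $13,32,24,41$ grow by at most $13\varepsilon$ in total before the formation leaves $\mathcal U$. It must leave, because $\alpha(1)$ is a segment of length $d_{23}$.

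\paragraph{The linkage must flex in general position.} Consider formations in our frame with the exact bar lengths $d_{13}=2$, $d_{23}=1$, $d_{24}=2$, $d_{14}=3$. They have $d_{12}\ge1$, with equality only at $P_4$, and they tend to $P_4$ as $d_{12}\to1$. Choose $\delta\in(0,1)$ so that those with $d_{12}\le1+2\delta$ lie in the interior of $\mathcal U$.

For $1<d_{12}\le1+2\delta$, no three points are collinear. Indeed, the triangles $123$ and $124$ satisfy strict triangle inequalities. If $134$ or $234$ were collinear, then $d_{34}=1$. Both triples, and hence all four points, would then be collinear.

Compactness now gives two conclusions for small $\varepsilon$. First, the actual distance $d_{12}$ crosses $[1+\delta,1+2\delta]$ before the formation leaves $\mathcal U$. Second, during this crossing all four triangles have area between positive constants $a_-$ and $a_+$ that do not depend on $\varepsilon$.

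\paragraph{A convex gradient cannot flex it.} In the original frame put
\[
S_{kl}\doteq\phi_t(z_l)-\phi_t(z_k)-\langle\nabla\phi_t(z_k),z_l-z_k\rangle\ \ge0 .
\]
By \eqref{eq:back}, $S_{kl}+S_{lk}=\frac12\frac{d}{dt}d_{kl}^2$. Let $\Sigma$ be the sum of the $S_{kl}$ over the four bars, in both directions. Its integral over the crossing is $O(\varepsilon)$.

The four points satisfy an affine relation $\sum_lm_l=0$, $\sum_lm_lz_l=0$, where $|m_l|$ is the area of the triangle that omits $z_l$. For every $k$,
\[
\sum_lm_lS_{kl}=\sum_lm_l\phi_t(z_l)\doteq M .
\]
Let $\bar k$ be the vertex not joined to $k$ by a bar, so that $1\leftrightarrow2$ and $3\leftrightarrow4$. Then
\[
|M-m_{\bar k}S_{k\bar k}|\le a_+\Sigma .
\]
The $m_l$ take both signs and $S_{k\bar k}\ge0$. Hence $|M|\le a_+\Sigma$, and therefore $S_{k\bar k}\le2a_+\Sigma/a_-$ for all $k$. Integrating $S_{12}+S_{21}$ over the crossing gives
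\[
\tfrac12\bigl((1+2\delta)^2-(1+\delta)^2\bigr)=O(\varepsilon).
\]
This is impossible for small $\varepsilon$, since $\delta$ is fixed. Hence $\rho_\cvx(b)>9$. \qed

\end{document}
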